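\documentclass[11pt]{article}

\title{A short proof of the regret bound for exponential weights in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\maketitle

\begin{abstract}
Paris showed that the exponentially weighted average forecaster, with barycenters in place of averages, keeps its classical regret bound in spaces of non-positive curvature. His proof rests on Jensen's inequality in such spaces, which is usually obtained from projections onto convex sets, a metric law of large numbers or gradient flows. We give a self-contained proof that uses none of these tools. It applies the inequality defining non-positive curvature once, integrates it, and takes a supremum. We also show that semicontinuity of the loss, which is implicit in the original argument, cannot be dropped, even for three experts in a compact space.
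\end{abstract}

\section{Introduction}

Many online learning algorithms predict by averaging the advice of experts. In a metric space, the natural substitute for an average is a barycenter. The main theorem of \citet[Theorem 3.2]{Par20} says that, for the exponentially weighted average (EWA) forecaster, this substitution costs nothing in geodesic spaces of non-positive curvature (NPC spaces). The purpose of this note is to prove that theorem directly from the definitions.

\subsection{Prediction with expert advice}

Fix a decision set $\mathcal M$, an outcome set $\mathcal Z$, a loss $\ell:\mathcal M\times\mathcal Z\to\R$ and a measurable space $\Theta$ of experts. In round $t\ge1$, each expert $\theta$ announces $m_{\theta,t}\in\mathcal M$, the forecaster chooses $\hat m_t\in\mathcal M$, and then an outcome $z_t\in\mathcal Z$ is observed. The cumulative losses and the regret after $T$ rounds are
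\[
\hat L_T:=\sum_{t=1}^T\ell(\hat m_t,z_t),\qquad
L_{\theta,T}:=\sum_{t=1}^T\ell(m_{\theta,t},z_t),\qquad
R_T:=\hat L_T-\inf_{\theta\in\Theta}L_{\theta,T}.
\]
See \citet{CesLug06} for background.

\subsection{The exponentially weighted average forecaster}

Given a prior probability measure $\pi$ on $\Theta$ and $\beta>0$, the exponential weights of \citet{Vov90} and \citet{LitWar94} are
\begin{equation}
\label{eq:weights}
\mathrm d\pi_t(\theta):=\frac{e^{-\beta L_{\theta,t-1}}}{W_t}\dd\pi(\theta),
\qquad W_t:=\int_\Theta e^{-\beta L_{\theta,t-1}}\dd\pi(\theta),
\end{equation}
with $L_{\theta,0}=0$. When $\mathcal M$ is a convex subset of $\R^p$, the EWA forecaster predicts the $\pi_t$-mean of the advice. Its analysis consists of Jensen's inequality in each round, followed by a short computation with the numbers $W_t$.

\citet{Par20} observed that this computation does not involve the linear structure of $\mathcal M$, and quoted Jensen's inequality for barycenters from \citet[Theorem 6.2]{Stu03}. All of the geometric difficulty lies in that quoted result. Sturm proves it both through the epigraph of the function (see also \citealp{EelFug01}) and through a law of large numbers. More recently, \citet{HanLiuZhu24} derived it from the existence of gradient flows. Versions for other classes of spaces are due to \citet{Kuw14}, \citet{Yok16} and \citet{Par20b}, among others.

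Our contribution is a shorter argument for this step. We subtract from a concave function a multiple of the squared distance to the barycenter, and estimate the supremum of the difference from both sides. The supremum does not have to be attained, so there is no projection, proximal point or flow to construct. The computation with $W_t$ remains the classical one, and we include it in full.

\subsection{Organisation of the paper}

Section \ref{sec:geom} gives the definitions and states the only lemma. Section \ref{sec:results} states the regret bound, explains the role of semicontinuity, and compares the argument with earlier ones. The complete proof of the regret bound occupies Appendices \ref{app:lemma} and \ref{app:thm}. Appendix \ref{app:example} contains a counterexample, on which that proof does not depend.

\section{Geometric preliminaries}
\label{sec:geom}

\subsection{Geodesic spaces and NPC spaces}

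A geodesic from $x$ to $y$ in a metric space $(M,d)$ is a map $\gamma:[0,1]\to M$ with $\gamma(0)=x$, $\gamma(1)=y$ and $d(\gamma(s),\gamma(s'))=|s-s'|\,d(x,y)$ for all $s,s'$. The space is geodesic if any two points are joined by a geodesic.

\begin{defi}
An NPC space is a complete geodesic space $(M,d)$ in which
\begin{equation}
\label{eq:npc}
d^2(p,\gamma(s))\le(1-s)\,d^2(p,x)+s\,d^2(p,y)-s(1-s)\,d^2(x,y)
\end{equation}
for all $p,x,y\in M$, all geodesics $\gamma$ from $x$ to $y$ and all $s\in[0,1]$.
\end{defi}

\subsection{Geodesic convexity}

A function $g:M\to\R$ is geodesically concave if $g\circ\gamma$ is concave for every geodesic $\gamma$, and geodesically convex if $-g$ is geodesically concave. Neither property implies any continuity.

\subsection{Barycenters and Jensen's inequality}

\begin{defi}
Let $\mathcal P_2(M)$ be the set of Borel probability measures $P$ on $M$ for which
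\[
F_P(x):=\int_M d^2(x,y)\dd P(y)
\]
is finite at every $x\in M$. A barycenter of $P$ is a minimizer of $F_P$.
\end{defi}

In an NPC space, the barycenter exists and is unique.\footnote{This is needed only to define the forecaster, and the standard argument is as follows. Put $V=\inf F_P$. Integrating \eqref{eq:npc} in $p$, with $s=1/2$, gives $d^2(x,y)\le2(F_P(x)-V)+2(F_P(y)-V)$. So there is at most one minimizer, and minimizing sequences are Cauchy. Their limit is a minimizer because $\sqrt{F_P}$ is $1$-Lipschitz.} We prove Jensen's inequality in the following form.

\begin{lem}
\label{lem:jensen}
Let $(M,d)$ be an NPC space, let $b$ be the barycenter of $P\in\mathcal P_2(M)$, and let $g:M\to\R$ be Borel and geodesically concave. If $g\le c$ on a neighbourhood of $b$ for some $c\in\R$, then the positive part of $g$ is $P$-integrable and
\[
\int_M g\dd P\le c.
\]
In particular, if $g$ is upper semicontinuous at $b$, then $\int_M g\dd P\le g(b)$.
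\end{lem}

\section{Results}
\label{sec:results}

\subsection{The EWA forecaster in NPC spaces}

Let $(\mathcal M,d)$ be an NPC space, and let $P_t$ be the image of $\pi_t$ under $\theta\mapsto m_{\theta,t}$. As in \citet{Par20}, this map is assumed measurable and $P_t$ is assumed to lie in $\mathcal P_2(\mathcal M)$. The forecaster predicts the barycenter of $P_t$:
\begin{equation}
\label{eq:ewa}
\hat m_t:=\underset{m\in\mathcal M}{\arg\min}\int_\Theta d^2(m,m_{\theta,t})\dd\pi_t(\theta).
\end{equation}
The functions $\ell(\cdot,z)$ are assumed lower semicontinuous. In \citet{Par20}, semicontinuity appears as a parenthetical hypothesis of Jensen's inequality (Theorem 2.10 there). It is used in the proof of the regret bound without being repeated in its statement. We show in Section \ref{subsec:lsc} that the bound is false without it.

Write $D(q\|\pi):=\int_\Theta\ln(\mathrm dq/\mathrm d\pi)\dd q$ if $q\ll\pi$, and $D(q\|\pi):=+\infty$ otherwise. When $D(q\|\pi)=+\infty$, the expression in braces below is read as $+\infty$.

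\begin{thm}[{\citealp[Theorem 3.2]{Par20}}]
\label{thm:main}
In this setting, let $\beta>0$ be such that $e^{-\beta\ell(\cdot,z)}$ is geodesically concave for every $z\in\mathcal Z$. Then, for every $T\ge1$, every outcome sequence and all expert advice, the forecaster defined by \eqref{eq:weights} and \eqref{eq:ewa} satisfies
\[
\hat L_T\le\inf_q\left\{\int_\Theta L_{\theta,T}\dd q(\theta)+\frac{D(q\|\pi)}{\beta}\right\},
\]
where $q$ ranges over the probability measures on $\Theta$. If $\Theta$ has $K$ elements and $\pi$ is uniform, then
\[
R_T\le\frac{\ln K}{\beta}.
\]
\end{thm}

The expert set is arbitrary, the loss may be unbounded, and $\mathcal M$ need not be bounded, separable or locally compact.

\subsection{Discussion: On semicontinuity}
\label{subsec:lsc}

In $\R^p$, Jensen's inequality requires no semicontinuity. One might expect the same in NPC spaces, at least for finitely many experts. This is not so, because the barycenter of three points can be an extreme point of the space, distinct from all three.

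\begin{prop}
\label{prop:example}
There are a compact NPC space $\mathcal M$, a Borel loss with values in $\{0,1\}$ and three experts such that, for every $\beta>0$, the functions $e^{-\beta\ell(\cdot,z)}$ are geodesically concave and the forecaster \eqref{eq:ewa} with uniform prior has $R_T=T$ for all $T\ge1$.
\end{prop}

\begin{rem}
If the loss is only Borel, Theorem \ref{thm:main} remains true once each term $\ell(\hat m_t,z_t)$ of $\hat L_T$ is replaced by its lower limit
\[
\underline\ell_t:=\sup_{r>0}\ \inf_{d(m,\hat m_t)\le r}\ell(m,z_t).
\]
Indeed, there is nothing to prove if some $\underline\ell_t$ is $-\infty$. Otherwise Lemma \ref{lem:jensen} applies in round $t$ with every $c>e^{-\beta\underline\ell_t}$, and the rest of Appendix \ref{app:thm} is unchanged. Thus semicontinuity matters only at the points actually predicted.
\end{rem}

\subsection{Discussion: On earlier proofs}

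We list what each of the three earlier routes to Jensen's inequality requires, once the barycenter $b$ is given.

\begin{enumerate}
\item \emph{Epigraphs} \citep{EelFug01,Stu03}. One constructs the nearest-point projection onto a closed convex set and proves a Pythagorean inequality for it. One deduces that a closed convex set of full measure contains the barycenter. This is then applied to the epigraph, after checking that $M\times\R$ is an NPC space and identifying the barycenter of the lifted measure.
\item \emph{The law of large numbers} \citep{Stu03}. One proves the variance inequality $F_P(x)\ge F_P(b)+d^2(x,b)$, and uses it to show that iterated geodesic averages of an i.i.d.\ sample converge to $b$. One then applies convexity along the iteration and passes to the limit with the real-valued law of large numbers.
\item \emph{Gradient flows} \citep{HanLiuZhu24}. One starts the gradient flow of the convex function at $b$ and integrates its evolution variational inequality against $P$. This deduction is short, but it relies on the existence theory for such flows \citep{May98,AmbGigSav08}.
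\end{enumerate}

The proof in Appendix \ref{app:lemma} has no intermediate results of this kind. It uses \eqref{eq:npc} for the single base point $p=b$, and the only property of $b$ that it uses is the defining one, $F_P\ge F_P(b)$. It does not use completeness. The earlier methods do have a wider scope in directions that Theorem \ref{thm:main} does not need. Sturm treats measures with only a first moment, and the gradient flow argument applies beyond NPC spaces.

The ingredients of our argument have precedents. Up to sign, the supremum we estimate is a value of the Moreau--Yosida regularization, studied in NPC spaces by \citet{Jos95} and \citet{May98}. Comparing an extremal value with the values along a geodesic is the usual way to prove both the variance inequality and the variational inequality for proximal points \citep[Chapter 4]{AmbGigSav08}. The closest earlier argument is that of \citet{HanLiuZhu24}, who integrate a variational inequality against $P$ and then use the minimality of $b$. What we have not found elsewhere is the observation that one can integrate first and optimize afterwards, which removes the need for any flow or proximal point.

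\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:jensen}}
\label{app:lemma}

Subtracting $g(b)$ from both $g$ and $c$, we may assume that $g(b)=0\le c$. Choose $r>0$ such that $g(x)\le c$ whenever $d(b,x)\le r$, and put
\[
k:=c/r^2,\qquad h:=g-k\,d^2(b,\cdot),\qquad S:=\sup_M h.
\]
If $\delta:=d(b,x)>r$, concavity along a geodesic $\gamma$ from $b$ to $x$ gives $(r/\delta)\,g(x)\le g(\gamma(r/\delta))\le c$, so that $g(x)\le c\delta/r\le k\delta^2$. Hence $h\le c$ everywhere, that is, $S\le c$. In particular, the positive part of $g$ is integrable. We may assume that $I:=\int_M g\dd P$ is finite, since otherwise $I=-\infty$.

Let $x,y\in M$ and $s\in(0,1)$. Evaluate $h$ at time $s$ on a geodesic from $x$ to $y$. The concavity of $g$ and \eqref{eq:npc} with $p=b$ give
\[
S\ge(1-s)\,h(x)+s\,h(y)+ks(1-s)\,d^2(x,y).
\]
Integrate in $y$ against $P$. With $V:=F_P(b)$, we have $\int_M h\dd P=I-kV$ and $F_P(x)\ge V$, so
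\[
S\ge(1-s)\,h(x)+sI-ks^2V.
\]
Taking the supremum over $x$ gives $sS\ge sI-ks^2V$. Divide by $s$ and let $s\to0$ to obtain $I\le S\le c$.

If $g$ is upper semicontinuous at $b$, this applies to every $c>g(b)$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

We have $W_1=1$, and every $W_t$ is positive. If $W_t$ is finite, then $\pi_t$ is well defined. Lemma \ref{lem:jensen}, applied to $P_t$ and the upper semicontinuous concave function $e^{-\beta\ell(\cdot,z_t)}$, then gives
\[
\frac{W_{t+1}}{W_t}=\int_{\mathcal M}e^{-\beta\ell(y,z_t)}\dd P_t(y)\le e^{-\beta\ell(\hat m_t,z_t)}.
\]
By induction, every $W_t$ is finite and $W_{T+1}\le e^{-\beta\hat L_T}$.

Let $q$ satisfy $D(q\|\pi)<\infty$, and let $\rho:=\mathrm dq/\mathrm d\pi$. The function $u(\theta):=e^{\beta(\hat L_T-L_{\theta,T})}/\rho(\theta)$ is defined $q$-almost everywhere, and $\int_\Theta u\dd q\le e^{\beta\hat L_T}W_{T+1}\le1$. The inequality $\ln u\le u-1$ reads
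\[
\beta(\hat L_T-L_{\theta,T})\le\ln\rho(\theta)+u(\theta)-1.
\]
The right-hand side is $q$-integrable, with integral at most $D(q\|\pi)$. Therefore $\int_\Theta L_{\theta,T}\dd q(\theta)$ is well defined in $(-\infty,+\infty]$, and
\[
\hat L_T\le\int_\Theta L_{\theta,T}\dd q(\theta)+\frac{D(q\|\pi)}{\beta}.
\]
For the uniform prior on $K$ experts, take $q$ to be the point mass at a best expert, for which $D(q\|\pi)=\ln K$. \qed

\subsection{Proof of Proposition \ref{prop:example}}
\label{app:example}

We use a Euclidean cone, a familiar source of counterexamples on convexity in NPC spaces (see, for instance, \citealp{Lyt26}). Let $\Sigma\subset\R^2$ be a solid equilateral triangle of side $3$, with vertices $v_1,v_2,v_3$. Let $\mathcal M$ be $[0,1]\times\Sigma$ with $\{0\}\times\Sigma$ collapsed to a point $o$, and with metric
\[
d^2\big((r,v),(r',v')\big):=r^2+r'^2-2rr'\cos|v-v'|.
\]
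This is the closed unit ball about the apex of the Euclidean cone over $\Sigma$, and it is compact. The convex planar set $\Sigma$ is CAT(0), hence CAT(1), and the Euclidean cone over a CAT(1) space is CAT(0) by Berestovskii's theorem \citep[Theorems II.1.12 and II.3.14]{BriHaf99}. Since CAT(0) spaces satisfy \eqref{eq:npc} and have convex balls, $\mathcal M$ is an NPC space.

Define $\ell(m,z):=1$ if $m=o$, and $\ell(m,z):=0$ otherwise. Since $\cos|v-v'|\ge\cos3>-1$, we have $d(x,y)<d(x,o)+d(o,y)$ for all $x,y\ne o$. So $o$ is not an interior point of any non-constant geodesic. Along such a geodesic, $e^{-\beta\ell(\cdot,z)}$ equals $1$ on $(0,1)$ and is at most $1$ at the endpoints. It is therefore geodesically concave.

Let expert $\theta\in\{1,2,3\}$ always announce $(1,v_\theta)$. The experts incur no loss, so the weights stay uniform and
\[
F_{P_t}(r,v)=1+r^2-\frac{2r}{3}\,(\cos a_1+\cos a_2+\cos a_3),
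\]
where $a_1\le a_2\le a_3\le3$ are the distances from $v$ to the vertices of $\Sigma$. The triangle inequality gives $a_1+a_2\ge3$. The sum $a_1^2+a_2^2+a_3^2$ is smallest at the centroid, where it equals $9$, so $a_3\ge\sqrt3$. The cosine decreases on $[0,3]$ and is positive on $[0,3/2]$. Hence
\[
\cos a_1+\cos a_2=2\cos\frac{a_1+a_2}{2}\,\cos\frac{a_2-a_1}{2}\le2\cos\frac32<0.15,
\qquad
\cos a_3\le\cos\sqrt3<-0.15.
\]
It follows that $F_{P_t}(r,v)\ge1+r^2$, while $F_{P_t}(o)=1$. Thus $\hat m_t=o$ in every round, and $R_T=T$. \qed

\end{document}
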